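# Generalized Possibilistic CTL Model Checking Based on Fuzzy Matrix Powers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Y. Li and Z. Ma that generalized possibilistic computation tree logic (GPoCTL) can be model checked in polynomial time on finite generalized possibilistic Kripke structures (GPKS). One application of the pigeonhole principle expresses every temporal operator, including "always", by fuzzy matrix powers of exponent at most the number of states. No fixpoint theory, transitive closure or reduction to classical CTL is used. With unit cost for operations on truth degrees, the running time is $O(size(M)\cdot|S|\cdot|\Phi|)$. We also give a short proof of their translation of GPoCTL into possibilistic CTL, for possibilistic Kripke structures with finitely many transition values, and show that it fails without this restriction.

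**Keywords:** Model checking; possibility theory; generalized possibilistic computation tree logic; fuzzy matrix.

## 1. Introduction

Model checking determines whether a transition system meets a specification written in temporal logic [1]. When the system is only imprecisely known, transitions and propositions may be given degrees, and the answer becomes a degree as well. Multi-valued CTL [4] is one logic for such systems, and possibilistic CTL (PoCTL) [11] is another. Li and Ma [12] introduced GPoCTL, which admits fuzzy labels and transition distributions that need not be normal. Their main theorem [12, Theorem 5.1] says that a formula $\Phi$ can be evaluated on a finite structure $M$ with state set $S$ in time $O(size(M)\cdot poly(|S|)\cdot|\Phi|)$.

Their proof has several parts. The largest possibility of an infinite path is obtained from a transitive closure, and "until" uses a second closure. For "always" they give no matrix formula. They show instead that formulae take finitely many values, that a certain iteration therefore reaches a greatest fixpoint, that the required vector is a fixpoint, and that it dominates all others. A further argument bounds the number of iterations. The closure and fixpoint methods recur in the linear-time theory [8], and a multi-valued extension of the logic is studied in [10].

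Another route reduces the problem to classical model checking by cutting at thresholds. See [6, 7] for multi-valued logics and [13] for GPoCTL. That route has to relate the semantics to its cuts and bound the number of cuts. It then relies on a classical model checker, whose correctness needs its own argument about fixpoints or strongly connected components.

Our proof rests on one observation. A walk with at least $|S|$ steps contains a loop, and neither repeating nor deleting the loop can lower the weight of the walk. Once the values of $\Phi$ are absorbed into the transition matrix, this handles every temporal operator. In particular, in the notation of [12],

$$\|Po(\square\Phi)\|=(D_\Phi\circ P)^{|S|}\circ\mathbf 1 .$$

This identity replaces the entire fixpoint argument, and the running time can be read off from the exponent. We obtain the full theorem, with $poly(|S|)=|S|$.

The ingredients are classical. Proposition 3.1(a) is a form of the iteration for the greatest eigenvector of a max-min matrix, studied by Sanchez [15] and Cechlárová [3]. Part (b) is the usual bound behind the transitive closure. Repetition of a loop appears in bounded model checking [2] and in [12, Proposition 3.1]. Absorbing $\Phi$ into the matrix is the fuzzy version of restricting to the states that satisfy $\Phi$ [5], and [12] does this for "until". Our contribution is to show that these facts, proved here in a few lines, suffice for the whole theorem. We do not claim the best running time: related max-min problems have faster but more involved algorithms based on sorting [14].

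Section 2 fixes the definitions, and Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats the comparison with PoCTL. Section 5 contains an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Fuzzy matrices

We write $\vee$ and $\wedge$ for supremum and infimum in $[0,1]$, with $\bigvee\emptyset=0$ and $\bigwedge\emptyset=1$. The law $x\wedge\bigvee_i y_i=\bigvee_i(x\wedge y_i)$ is used freely. Vectors are compared and combined entrywise, and $\mathbf 1$ is the all-ones vector.

For a fuzzy matrix $A:S\times S\to[0,1]$ and a vector $v:S\to[0,1]$, put

$$(A\circ v)(s)=\bigvee_{t\in S}A(s,t)\wedge v(t).$$

Let $A^k\circ v$ be the result of applying this operation $k\ge0$ times.

A *walk* is any nonempty sequence $w=s_0s_1\cdots$ of elements of $S$, finite or infinite. Its *steps* are the pairs $(s_i,s_{i+1})$, and its *weight* is $A(w)=\bigwedge_iA(s_i,s_{i+1})$. Expanding the product gives

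$$(A^k\circ v)(s_0)=\bigvee_{s_1,\dots,s_k\in S}A(s_0\cdots s_k)\wedge v(s_k).\tag{1}$$

We write $r_A(s)$ for the supremum of $A(\pi)$ over all infinite walks $\pi$ from $s$.

### 2.2. Generalized possibilistic Kripke structures

**Definition 2.1** ([12]). A *GPKS* $M=(S,P,I,AP,L)$ consists of a nonempty countable set $S$ of states, a transition matrix $P:S\times S\to[0,1]$, an initial distribution $I:S\to[0,1]$, a set $AP$ of atomic propositions, and a labeling $L:S\times AP\to[0,1]$. It is *finite* if $S$ and $AP$ are finite.

### 2.3. Generalized possibilistic CTL

**Definition 2.2** (Syntax [12]). State formulae and path formulae are given by

$$\Phi::=true\mid a\mid\Phi\wedge\Phi\mid\neg\Phi\mid Po(\varphi),\qquad
\varphi::=\bigcirc\Phi\mid\Phi\sqcup^{\le n}\Phi\mid\square\Phi,$$

where $a\in AP$ and $n\in\mathbb N\cup\{\infty\}$. The unbounded until $\sqcup$ is the case $n=\infty$. The length $|\Phi|$ counts occurrences of state subformulae, so it does not depend on the bounds $n$.

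**Definition 2.3** (Semantics [12]). A state formula denotes a vector $\|\Phi\|:S\to[0,1]$, where

$$\|true\|=\mathbf 1,\quad\|a\|=L(\cdot,a),\quad\|\Phi\wedge\Psi\|=\|\Phi\|\wedge\|\Psi\|,\quad\|\neg\Phi\|=\mathbf 1-\|\Phi\|,$$

$$\|Po(\varphi)\|(s_0)=\bigvee_{\pi=s_0s_1\cdots}P(\pi)\wedge\|\varphi\|(\pi).\tag{2}$$

Here $\pi$ ranges over the infinite walks from $s_0$, and

$$\|\bigcirc\Psi\|(\pi)=P(s_0,s_1)\wedge\|\Psi\|(s_1),\tag{3}$$

$$\|\Phi\sqcup^{\le n}\Psi\|(\pi)=\bigvee_{j\in\mathbb N,\ j\le n}\Big(P(s_0\cdots s_j)\wedge\bigwedge_{i<j}\|\Phi\|(s_i)\wedge\|\Psi\|(s_j)\Big),\tag{4}$$

$$\|\square\Phi\|(\pi)=P(\pi)\wedge\bigwedge_{i\ge0}\|\Phi\|(s_i).\tag{5}$$

In [12] the supremum in (2) is restricted to *paths*, the infinite walks all of whose steps have positive possibility. The other walks contribute $0$, so the two definitions agree.

## 3. GPoCTL model checking

Given a finite GPKS $M$ and a state formula $\Phi$, the problem is to compute $\|\Phi\|(s)$ for every state $s$. Throughout this section, $N=|S|$.

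**Proposition 3.1.** *For every fuzzy matrix $A$ and vector $v$ over a set of $N$ states,*

*(a) $r_A=A^N\circ\mathbf 1$;*

*(b) $A^k\circ v\le\bigvee_{j<N}A^j\circ v$ for every $k\ge0$.*

*Proof.* A walk $w=s_0\cdots s_k$ with $k\ge N$ has $s_p=s_q$ for some $p<q$. The two walks

$$s_0\cdots s_p\,(s_{p+1}\cdots s_q)^\omega\qquad\text{and}\qquad s_0\cdots s_p\,s_{q+1}\cdots s_k$$

use only steps of $w$, so both have weight at least $A(w)$.

The first is infinite, so (1) with $k=N$ gives $A^N\circ\mathbf 1\le r_A$. Conversely, an infinite walk weighs no more than its first $N$ steps. This proves (a).

The second is shorter than $w$ and has the same endpoints. Shortening until fewer than $N$ steps remain, we obtain (b) from (1). ∎

**Proposition 3.2.** *Let $M$ be a finite GPKS and let $\Phi,\Psi$ be state formulae. Put*

$$A(s,t)=\|\Phi\|(s)\wedge P(s,t),\qquad g=\|\Psi\|\wedge(P^N\circ\mathbf 1).$$

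*Then, for every $n\in\mathbb N\cup\{\infty\}$,*

$$\|Po(\square\Phi)\|=A^N\circ\mathbf 1,\qquad
\|Po(\Phi\sqcup^{\le n}\Psi)\|=\bigvee_{j=0}^{\min(n,N-1)}A^j\circ g,\qquad
\|Po(\bigcirc\Psi)\|=P\circ g.\tag{6}$$

*Proof.* By (5), $P(\pi)\wedge\|\square\Phi\|(\pi)=A(\pi)$. Hence $\|Po(\square\Phi)\|=r_A$, and Proposition 3.1(a) gives the first formula.

The meet of $P(\pi)$ with the $j$th term of (4) is

$$A(s_0\cdots s_j)\wedge\|\Psi\|(s_j)\wedge P(s_js_{j+1}\cdots).$$

By Proposition 3.1(a) applied to $P$, its supremum over $s_{j+1},s_{j+2},\dots$ is $A(s_0\cdots s_j)\wedge g(s_j)$. By (1), the supremum of this over $s_1,\dots,s_j$ is $(A^j\circ g)(s_0)$. Thus $\|Po(\Phi\sqcup^{\le n}\Psi)\|=\bigvee_{j\le n}A^j\circ g$, and Proposition 3.1(b) removes the terms with $j\ge N$.

Finally, (3) is the term $j=1$ of (4) with $\Phi=true$, in which case $A=P$. The same calculation gives the third formula. ∎

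We store $P$ by lists of its nonzero entries and $L$ as a table. Let $size(M)$ be any measure of size that is at least $N$ plus the number of nonzero entries of $P$. As in [12], elementary operations on numbers have unit cost.

**Theorem 3.1** (Time complexity of GPoCTL model checking). *For a finite GPKS $M$ and a GPoCTL state formula $\Phi$, the vector $\|\Phi\|$ can be computed in time $O(size(M)\cdot|S|\cdot|\Phi|)$ in the unit-cost model.*

*Proof.* Evaluate the subformulae from the inside out. The constant $true$, an atom or a Boolean connective costs $O(N)$. By (6), a temporal operator requires forming $A$ and performing $O(N)$ matrix-vector products and entrywise vector operations. Since $A$ vanishes wherever $P$ does, each of these costs $O(size(M))$. There are $|\Phi|$ subformulae. ∎

This completes the proof of the main theorem. It yields the following algorithm, in which the length of every loop is fixed in advance.

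**Algorithm 1: GPoCTL model checking by matrix powers**

```
Input:  a finite GPKS M with N states and a state formula Θ.
Output: the vector ||Θ||.

r := 1;  repeat N times r := P∘r
return Check(Θ)

Procedure Check(Θ), by cases on Θ:
  true         : return 1
  a            : return L(·,a)
  ¬Φ           : return 1 − Check(Φ)
  Φ ∧ Ψ        : return Check(Φ) ∧ Check(Ψ)
  Po(○Ψ)       : return P∘(Check(Ψ) ∧ r)
  Po(Φ ⊔^≤n Ψ) : x := Check(Φ);  g := Check(Ψ) ∧ r;  v := g
                 repeat min(n,N−1) times v := g ∨ (x ∧ (P∘v))
                 return v
  Po(□Φ)       : x := Check(Φ);  v := 1
                 repeat N times v := x ∧ (P∘v)
                 return v
```

**Remark 1.** The intermediate formulae of [12] were not needed above, but they follow quickly.

1. Let $D_\Phi$ be the diagonal matrix of $\|\Phi\|$. Then $A=D_\Phi\circ P$ and $g=D_\Psi\circ r_P$, so (6) and Proposition 3.1(b) give their formulae for "next" and "until".

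2. Let $P^+=P\vee\dots\vee P^N$. Then $r_P(s)=\bigvee_tP^+(s,t)\wedge P^+(t,t)$. For $\le$, take $k=N$ and $t=s_q$ in the proof of Proposition 3.1. For $\ge$, walk to $t$ and repeat a loop at $t$.

3. Their map for "always" is $f(Z)=A\circ(Z\wedge r_P)$. Since $r_A\le r_P$ and $r_A=A\circ r_A$, the vector $r_A$ is a fixpoint. Every fixpoint $Z$ satisfies
$$Z=f^N(Z)\le f^N(\mathbf 1)\le A^N\circ\mathbf 1=r_A.$$
So $r_A$ is the greatest fixpoint. Taking $Z=r_A$ shows that their iteration reaches it within $N$ rounds.

**Remark 2.** The proofs of Propositions 3.1 and 3.2 use neither the linear order of $[0,1]$ nor the attainment of suprema. Hence (6) remains valid when (2)–(5) are read in any complete lattice satisfying $x\wedge\bigvee_iy_i=\bigvee_i(x\wedge y_i)$.

## 4. GPoCTL in possibilistic Kripke structures

A *possibilistic Kripke structure* (PKS) is a GPKS in which $L$ is $\{0,1\}$-valued, and $I$ and every row of $P$ have supremum $1$. Following [9], we call it *finitely valued* if $P$ takes finitely many values. Every finite PKS is finitely valued.

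PoCTL has the grammar of Definition 2.2 with $Po_J(\varphi)$ in place of $Po(\varphi)$, where $J\subseteq[0,1]$ is an interval with rational endpoints. As in [9] and in the proof of [12, Theorem 6.1], the operator $\square$ is allowed. Atoms, connectives and path formulae have their classical two-valued meaning, and

$$s\models Po_J(\varphi)\iff\bigvee\{P(\pi):\pi\text{ is a path from }s,\ \pi\models\varphi\}\in J.$$

Li and Ma [12, Theorem 6.1] translate the condition $\|\Phi\|(s)\in J$ into PoCTL by treating lower and upper bounds for each operator in turn. The following argument treats all temporal operators together.

**Theorem 4.1.** *For every GPoCTL state formula $\Phi$ and every interval $J\subseteq[0,1]$ with rational endpoints, there is a PoCTL state formula $\Theta$ such that*

$$s\models\Theta\iff\|\Phi\|(s)\in J$$

*at every state of every finitely valued PKS.*

*Proof.* Call an interval $K\subseteq[0,1]$ with rational endpoints a *threshold* if $1\in K$ and $0\notin K$. Then $K'=\{x\in[0,1]:1-x\notin K\}$ is also a threshold. Every $J$ is a Boolean combination of thresholds, so it suffices to treat a threshold $K$. Define

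$$true^K=true,\quad a^K=a,\quad(\Phi\wedge\Psi)^K=\Phi^K\wedge\Psi^K,\quad(\neg\Phi)^K=\neg(\Phi^{K'}),\quad Po(\varphi)^K=Po_K(\varphi^K),$$

where $\varphi^K$ is obtained by applying $(\cdot)^K$ to the arguments of the temporal operator. We show by induction, for all $K$ at once, that $s\models\Phi^K$ if and only if $\|\Phi\|(s)\in K$. The first four cases are immediate.

For the last case, use (2)–(5) to write $\|Po(\varphi)\|(s)=F(P,x)$. Here $x$ lists the vectors denoted by the arguments of $\varphi$, and $F$ is an expression built from the entries of $P$ and $x$ by suprema and infima. By induction on formulae, all values lie in the finite set consisting of $0$, $1$, the entries $p$ of $P$ and their complements $1-p$. So every nonempty supremum or infimum in $F$ is attained.

The indicator function $h$ of $K$ is nondecreasing and fixes $0$ and $1$. It therefore commutes with these suprema and infima, and $h(h(u))=h(u)$. Applying $h$ entrywise, we get

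$$h(F(P,x))=F(hP,hx)=h(F(P,hx)).$$

By the induction hypothesis, $hx$ lists the Boolean truth values of the arguments of $\varphi^K$. A walk $\pi$ thus contributes $P(\pi)$ to $F(P,hx)$ if $\pi\models\varphi^K$, and $0$ otherwise. Hence the right side equals $1$ exactly when $s\models Po_K(\varphi^K)$. ∎

In [12] this theorem is stated for all countable PKSs. In that generality it is false, as the next example shows. A structure of the same shape is used in [9, Example 1] to refute the finite-model property of PoCTL.

**Example 4.1.** Take states $z,s_1,s_2,\dots$, with $s_1$ initial and $a$ true only at $z$. The nonzero transitions are

$$P(s_i,s_{i+1})=P(z,z)=1,\qquad P(s_i,z)=c_i>0.$$

For $\Phi=Po(\square(\neg a\wedge Po(\bigcirc a)))$, walks through $z$ contribute $0$, so $\|\Phi\|(s_1)=\inf_ic_i$.

Given a PoCTL formula $\Theta$, choose $c\in(0,1)$ below every positive interval endpoint in $\Theta$. Compare the structure with $c_i=c$ to the one with $c_i=c/i$. They have the same paths, and each path has weight $1$ in both or a weight in $(0,c]$ in both. The same holds for the supremum over any nonempty set of paths.

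No interval in $\Theta$ separates two points of $(0,c]$. By induction, each state subformula of $\Theta$ therefore holds at the same states in the two structures. But $\|\Phi\|(s_1)$ is $c$ in the first and $0$ in the second. So no PoCTL formula expresses $\|\Phi\|(s)\in(0,1]$ on all countable PKSs.

## 5. An illustrative example

We apply Algorithm 1 to the four-state structure of [12, Example 5.1], where

$$P=\begin{pmatrix}0&0.8&0&0.9\\0&0&0.2&0.5\\0&0&0.9&0\\0&0.7&0.6&0.4\end{pmatrix},\qquad\|b\|=(0.8,1,0,0.5),\qquad\|c\|=(0,0,0.7,1).$$

Table 1 lists the vector held after each round of the three loops.

| Round | $r_P$ | $Po(b\sqcup c)$ | $Po(\square b)$ |
|---|---|---|---|
| 0 | (1, 1, 1, 1) | (0, 0, 0.7, 0.6) | (1, 1, 1, 1) |
| 1 | (0.9, 0.5, 0.9, 0.7) | (0.6, 0.5, 0.7, 0.6) | (0.8, 0.5, 0, 0.5) |
| 2 | (0.7, 0.5, 0.9, 0.6) | (0.6, 0.5, 0.7, 0.6) | (0.5, 0.5, 0, 0.5) |
| 3 | (0.6, 0.5, 0.9, 0.6) | (0.6, 0.5, 0.7, 0.6) | (0.5, 0.5, 0, 0.5) |
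| 4 | (0.6, 0.5, 0.9, 0.6) | – | (0.5, 0.5, 0, 0.5) |

*Table 1. The rounds of Algorithm 1.*

The first two results agree with those reported in [12]. The third is obtained by the same loop as the first, with each row of $P$ capped by the value of $b$ at that state.

## 6. Conclusion

On a finite GPKS, repeating a loop reduces infinite walks to walks with $|S|$ steps, and deleting a loop bounds the horizon of "until". These two operations give explicit formulae for all GPoCTL operators, and with them the model-checking theorem of Li and Ma with the bound $O(size(M)\cdot|S|\cdot|\Phi|)$. Their comparison with PoCTL follows from a single threshold identity on finitely valued PKSs, and does not extend to all countable ones.
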